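# Sensitivity analysis for multivalued quasiequilibrium problems in metric spaces: higher-order Hölder constraints and a sharp uniqueness threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** The theorem of Anh and Khanh on uniqueness and Hölder continuity of solutions of multivalued vector quasiequilibrium problems is extended to constraint maps with Hölder smoothness of any order $s\ge1$. Order one contains their result. For $s>1$ we assume a Hölder condition on the increments of the bifunction and growth of order $q\ne s$ at the solution. Their balance condition on the exponents is then relaxed, and the Hölder exponent of the solution increases. For strongly monotone Lipschitz quasivariational inequalities with slowly varying constraints, this gives uniqueness and Lipschitz stability when $s>q\ge2$. Planar examples in this class show that both conclusions can fail when $s\le q$ and that the Hölder exponent is optimal.

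**Keywords** Multivalued vector quasiequilibrium problems · Higher-order Hölder continuity · Solution uniqueness · Quasivariational inequalities · Support functions

## 1 Introduction

An equilibrium problem in the sense of Blum and Oettli (1994) becomes a quasiequilibrium problem when its constraint set $K(x,\lambda)$ depends on the unknown $x$ as well as on a parameter $\lambda$. Strong monotonicity then no longer implies uniqueness, and the variation of $K$ has to be limited. For multivalued vector problems in metric spaces, Anh and Khanh (2008, Theorem 2.1) proved uniqueness and Hölder continuity under a smallness condition and the balance $\bar\alpha_1\delta_2=\beta$. Here $\bar\alpha_1$ is the Hölder exponent of $K$ in $x$, $\delta_2$ is that of the bifunction in its second variable, and $\beta$ is the order of monotonicity. Variants and extensions are given in Anh and Khanh (2009), Li et al. (2011), Hu (2011), Peng (2012) and Chen (2013). As far as we know, this line of work always measures the variation of $K$ by first differences.

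The balance excludes the most familiar case. A strongly monotone quasivariational inequality has $\beta=2$ and $\delta_2=1$, so one needs $\bar\alpha_1=2$. On a convex set, a closed-valued map with this exponent is constant. Uniqueness in this case has been obtained from other hypotheses. Noor and Oettli (1994) and Nesterov and Scrimali (2011) assume that the projection onto $K(x)$ is Lipschitz in $x$ with a small constant. Wachsmuth (2020) found the optimal constants for translates of a fixed set, and Christof and Wachsmuth (2021) treat obstacle constraints. Jardim et al. (2026) take uniqueness and calmness as a hypothesis in their convergence analysis.

Even when $K$ does not depend on $x$, Lipschitz continuity in the Hausdorff distance gives only the exponent $1/2$ (Yen 1995; see also Chen et al. 2026). Lipschitz estimates are available in the stronger Pliś metric (Balashov 2019), which Balashov and Repovš (2012) compare with the Hausdorff distance.

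Our aim is to extend the theorem of Anh and Khanh so that it reaches this case. We measure the smoothness of $K$ by an order $s\ge1$ and the growth of the problem at its solution by an order $q\in(1,\infty]$. Throughout,

$$\kappa=\frac1{1-1/q},\qquad e=\min\Big\{1,\ \kappa\Big(1-\frac1s\Big)\Big\}.$$

Let $s\ne q$, and let the increments of the bifunction be Hölder in the state with exponent $\nu\le\beta/\kappa$. We show that $\beta$ may then be replaced by $\beta-\nu e$, both in the balance and in the Hölder exponent with respect to $\lambda$. For $s=1$ we have $e=0$, and the new hypotheses are not needed. For $s>q$ we have $e=1$, which is what strongly monotone Lipschitz quasivariational inequalities require.

The rest of this section contains the definitions and the key estimate. Sect. 2 proves the main result, and its sharpness for $\beta=2$, $\nu=1$. Sect. 3 gives applications.

All metrics are denoted by $d$, and $B(x,R)$ is a closed ball. Let $X,Z,\Lambda,M,N$ be metric spaces and let $Y$ be a linear space with an invariant metric. Let $A\subseteq X$ be nonempty and let $C\subseteq Y$ have nonempty interior. The multifunctions $K:A\times\Lambda\to2^X$, $a:A\times N\to2^Z$ and $F:X\times X\times Z\times M\to2^Y$ have nonempty values. Following Anh and Khanh (2008), write $\mathrm r_1(P,P')$ for $P\cap P'\neq\emptyset$ and $\mathrm r_2(P,P')$ for $P\subseteq P'$, and put

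$$\varphi_1(C)=Y\setminus((-C)\setminus C),\qquad \varphi_2(C)=Y\setminus(-\operatorname{int}C).$$

For $\mathrm r\in\{\mathrm r_1,\mathrm r_2\}$, $\varphi\in\{\varphi_1,\varphi_2\}$ and $p=(\lambda,\mu,\eta)$, the problem is

$(\mathrm P_{\mathrm r\varphi})$ find $x\in K(x,\lambda)$ and $x^*\in a(x,\eta)$ such that $\mathrm r\big(F(x,y,x^*,\mu),\varphi(C)\big)$ for all $y\in K(x,\lambda)$.

The parameter ranges over a neighborhood $\Omega=U\times V\times W$ of a reference point. We call $x$ a *solution* and $u=(x,x^*,p)$ a *solution triple*. Put $E(\lambda)=\{x\in A:x\in K(x,\lambda)\}$ and $E=E(U)$, and fix a set $D$ with $K(E\times U)\subseteq D\subseteq X$.

Fix a 1-Lipschitz function $\xi:Y\to\mathbb R$ with $\xi\le0$ on $\varphi(C)$. Examples are $\xi=d(\cdot,\varphi(C))$ and, when $Y=\mathbb R$ and $C=\mathbb R_+$, $\xi(y)=-y$. Define

$$\psi(x,y,x^*,\mu)=\begin{cases}\inf\xi(F(x,y,x^*,\mu))&\text{if }\mathrm r=\mathrm r_1,\\ \sup\xi(F(x,y,x^*,\mu))&\text{if }\mathrm r=\mathrm r_2.\end{cases}$$

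The *profile* of a solution triple $u$ is the function $\psi_u=\psi(x,\cdot,x^*,\mu)$ on $D$. It is nonpositive on $K(x,\lambda)$. We assume that $\psi>-\infty$ and that profiles are finite.

In the following assumptions $h>0$, $\beta>\theta\ge0$, and all other exponents are positive.

**(A1)** For $\lambda\in U$, distinct $x,y\in E(\lambda)$, $\mu_1,\mu_2\in V$ and $x_1^*,x_2^*\in a(E(\lambda)\times W)$,
$$\psi(x,y,x_1^*,\mu_1)\le\psi(x,y,x_2^*,\mu_2)+d^\theta(x,y)\big(n_3d^{\delta_3}(x_1^*,x_2^*)+n_4d^{\delta_4}(\mu_1,\mu_2)\big).$$

**(A2)** For $\mu\in V$, $\eta\in W$, distinct $x,y\in E$, $x^*\in a(x,\eta)$ and $y^*\in a(y,\eta)$,
$$hd^\beta(x,y)\le\psi(x,y,x^*,\mu)+\psi(y,x,y^*,\mu).$$

**(A3)** For $x\in E$ and $\eta_1,\eta_2\in W$, each point of $a(x,\eta_2)$ lies within $md^\gamma(\eta_1,\eta_2)$ of some point of $a(x,\eta_1)$.

We abbreviate
$$\omega(p_1,p_2)=\big(n_4d^{\delta_4}(\mu_1,\mu_2)+n_3m^{\delta_3}d^{\gamma\delta_3}(\eta_1,\eta_2)\big)^{1/(\beta-\theta)}.$$

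For $s\ge1$, $k=\lceil s\rceil-1$ and $v\in C^k(\mathbb R)$, let
$$[v]_s=\sup_{t\ne t'}\frac{|v^{(k)}(t)-v^{(k)}(t')|}{|t-t'|^{s-k}}.$$
Thus $[v]_1$ is the Lipschitz constant. We use two classical inequalities, whose constants depend only on the orders. For integers $1\le j<s$ and $\ell>0$,

$$\sup_{|t|\le\ell}|v^{(j)}|\le c\Big(\ell^{-j}\sup_{|t|\le\ell}|v|+\ell^{s-j}[v]_s\Big).\tag{1}$$

This follows from Taylor's formula and the equivalence of norms on polynomials of bounded degree. For $1<s'<s$, the Landau–Kolmogorov inequality for Hölder seminorms gives

$$[v]_{s'}\le c\,[v]_1^{(s-s')/(s-1)}[v]_s^{(s'-1)/(s-1)}.\tag{2}$$

Let $\mathcal T$ be a set of real functions on $D$. For nonempty $P\subseteq D$ put $\sigma_P(f)=\sup_Pf$. On linear functions this is the usual support function.

**Definition 1.1** (i) An *$s$-arc* is a function $S:\mathbb R\times\mathcal T\to\mathbb R$ such that each $S(t,\cdot)$ is convex on every segment contained in $\mathcal T$, and
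$$[S(\cdot,f)]_1\le1,\qquad[S(\cdot,f)]_s\le1\qquad(f\in\mathcal T).$$
We denote by $H_s(P,P')\in[0,\infty]$ the infimum of the $t\ge0$ for which some $s$-arc has $S(0,\cdot)=\sigma_P$ and $S(t,\cdot)=\sigma_{P'}$.

(ii) Let $X_1$ be a normed space and $l,\Gamma>0$. A map $Q:X_1\to2^D$ is *of class $(s,l,\Gamma)$ on $\mathcal T$* if all the functions $v(t)=\sigma_{Q(w+tw')}(f)$, with $w,w'\in X_1$, $\|w'\|=1$ and $f\in\mathcal T$, are finite and satisfy $[v]_1\le l$ and $[v]_s\le\Gamma$.

**Definition 1.2** A function $f$ has a *$(q,R)$-peak* on $P$ at $x\in P$ if
$$f(y)\le f(x)-(d(x,y)/R)^q\qquad(y\in P).$$
For $q=\infty$ we require only that $P\subseteq B(x,R)$.

**Proposition 1.1** (i) *If $\sigma_P$ and $\sigma_{P'}$ are finite on $\mathcal T$, then $H_1(P,P')=\sup_{\mathcal T}|\sigma_P-\sigma_{P'}|$.*

(ii) *Let $Q$ be of class $(s,l,\Gamma)$ and $1\le s'\le s$. Then $H_{s'}(Q(w_1),Q(w_2))\le l'\|w_1-w_2\|$, where $l'$ depends only on $s,s',l,\Gamma$. If $s'<s$, then $l'\to0$ as $l\to0$ with $\Gamma$ fixed.*

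*Proof* (i) Let $\rho$ be the supremum. Arcs are 1-Lipschitz in $t$, so $H_1\ge\rho$. If $0<\rho<\infty$, interpolate linearly between $\sigma_P$ and $\sigma_{P'}$ on $[0,\rho]$ and extend constantly on both sides. This is a 1-arc. If $\rho=0$, use a constant arc.

(ii) Let $\Gamma'$ be the bound for $[v]_{s'}$ given by the hypothesis or by (2), and put $l'=\max\{l,(\Gamma')^{1/s'}\}$. If $w'$ is the unit vector along $w_2-w_1$, then $S(t,f)=\sigma_{Q(w_1+tw'/l')}(f)$ is an $s'$-arc. □

In particular, for bounded closed convex sets tested on linear functions of norm one, $H_1$ is the Hausdorff distance.

Two solutions will be compared through the mixed difference
$$\Delta(P,P';f,f')=\sigma_{P'}(f)-\sigma_P(f)+\sigma_P(f')-\sigma_{P'}(f').$$
It is unchanged when constants are added to $f$ or $f'$. Whenever $H_s(P,P')$ is finite,

$$|\Delta(P,P';f,f')|\le2H_s(P,P')\qquad(f,f'\in\mathcal T).\tag{3}$$

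The next proposition improves (3) when $f'$ is close to $f$.

**Proposition 1.2** *Let $s>1$, $s\neq q$ and $R>0$. There is $c_0=c_0(s,q,R)\ge2$ with the following property. Suppose that $f$ has a $(q,R)$-peak on $P$, that $b$ is 1-Lipschitz on $D$, and that $f+rb\in\mathcal T$ for $|r|\le1$. If $0<\tau\le1$ and $H_s(P,P')<\rho\le\tau^{\kappa-e}$, then*
$$|\Delta(P,P';f,f+\tau b)|\le c_0\,\rho\,\tau^e.$$

*Proof* Take an $s$-arc that starts at $\sigma_P$ and reaches $\sigma_{P'}$ at a time $t_0\in[0,\rho)$. Write $S(t,r)$ for its value at $(t,f+rb)$. This function is convex in $r\in[-1,1]$. For $0<r\le1$ put
$$G_r(t)=S(t,r)+S(t,-r)-2S(t,0).$$
By convexity, $G_r\ge0$ and $G_r/r$ is nondecreasing in $r$. Also $[G_r]_1\le4$ and $[G_r]_s\le4$.

*Step 1* We show that, with $c_1=2R^\kappa$,

$$G_r(0)\le c_1r^\kappa.\tag{4}$$

Let $x$ be the peak point and $y\in P$. For $q<\infty$, Young's inequality gives $rd(x,y)-(d(x,y)/R)^q\le(rR)^\kappa$. Hence
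$$f(y)\pm rb(y)\le\sigma_P(f)\pm rb(x)+(rR)^\kappa.$$
For $q=\infty$ the same bound follows from $d(x,y)\le R$. Taking suprema and adding the two inequalities gives (4).

From now on only (4), convexity in $r$ and the seminorm bounds on $S$ are used. We may therefore assume that $s<2q$. Indeed, if $s\ge2q$, then by (2) we can replace $s$ by $3q/2$ after dividing $S$ by a constant, and $e=1$ for both orders.

*Step 2* We show that (4) persists on $I_r=[-r^{\kappa/s},r^{\kappa/s}]$. More precisely,

$$J(r):=r^{-\kappa}\sup_{I_r}G_r\le c(s,q,R)\qquad(0<r\le1).\tag{5}$$

Since $G_r(-t)\ge0$,

$$G_r(t)\le2G_r(0)+\big(G_r(t)+G_r(-t)-2G_r(0)\big).\tag{6}$$

If $s\le2$, the last bracket is at most $8|t|^s$, and (5) follows.

Let $s>2$. Take a real number $k>1$, and let $r\le1/k$. By (1),
$$\sup_{I_{kr}}|G_{kr}''|\le c\,(kr)^{\kappa-2\kappa/s}(J(kr)+4),$$
where $c$ depends only on $s$. For $t\in I_r$, monotonicity in $r$ and (6) give
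$$G_r(t)\le k^{-1}G_{kr}(t)\le k^{-1}\Big(2c_1(kr)^\kappa+r^{2\kappa/s}\sup_{I_{kr}}|G_{kr}''|\Big).$$
Therefore
$$J(r)\le2c_1k^{\kappa-1}+c\,k^{\kappa-1-2\kappa/s}(J(kr)+4).$$
Now $\kappa-1=\kappa/q<2\kappa/s$, so we can fix $k$ with $ck^{\kappa-1-2\kappa/s}\le1/2$. Then
$$J(r)\le2c_1k^{\kappa-1}+2+\tfrac12J(kr)\qquad(r\le1/k).$$
For $1/k\le r\le1$, the Lipschitz bound on $G_r$ gives $J(r)\le k^\kappa(c_1+4)$. Induction over the intervals $[k^{-i-1},k^{-i}]$ proves (5).

*Step 3* We pass from second differences to first differences. Put
$$\tilde G_r(t)=S(t,r)-2S(t,r/2)+S(t,0).$$
Convexity gives $\tilde G_r\ge0$ and
$$G_r(t)-\tilde G_r(t)=S(t,-r)+2S(t,r/2)-3S(t,0)\ge0.$$
As $[\tilde G_r]_s\le4$, it follows from (1) and (5) that $|\tilde G_r'|\le cr^{\kappa-\kappa/s}$ on $I_r$.

Fix $t\in[0,t_0]$. Since $\kappa-e\ge\kappa/s$, we have $t\le\tau^{\kappa/s}$, so $t\in I_r$ for all $r\in[\tau,1]$. The quotient $v(r)=(\partial_tS(t,r)-\partial_tS(t,0))/r$ satisfies
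$$|v(r)-v(r/2)|=|\tilde G_r'(t)|/r\le cr^{\kappa(1-1/s)-1}\qquad(\tau\le r\le1).$$
Choose an integer $n\ge0$ with $1/2<2^n\tau\le1$. Then $|v(2^n\tau)|\le4$, and
$$|v(\tau)|\le4+c\sum_{i=1}^n(2^i\tau)^{\kappa(1-1/s)-1}\le c'\tau^{e-1}.$$
The last step holds because the exponent in the sum is positive for $s>q$, and equals $e-1<0$ for $s<q$. Multiplying by $\tau$ and integrating over $t\in[0,t_0]$ completes the proof. □

**Remark 1.1** Estimating mixed differences from smoothness in each variable separately is classical and goes back to Bernstein; see Nikol'skii (1975). Step 3 is the telescoping argument of Marchaud (1927), and (6) uses positivity as in Glaeser (1963). Here, however, regularity of order $\kappa$ in $r$ is known only at the single point $(t,r)=(0,0)$. Step 2 spreads it to nearby times by combining convexity with an iteration of Campanato type. Growth conditions as in Definition 1.2 are standard in perturbation analysis (Bonnans and Shapiro 2000). Nonlinear scalarization was used for quasiequilibrium problems by Chen (2013).

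## 2 The main result

Fix $s\ge1$, $q\in(1,\infty]$ and $R>0$. If $s>1$, call a solution triple $u=(x,x^*,p)$, and also its solution $x$, *regular* when $\psi_u$ has a $(q,R)$-peak on $K(x,\lambda)$ at $x$. If $s=1$, call every solution triple regular and put $c_0=2$. In that case $e=0$, so the constants $L$ and $\nu$ below play no role.

**Theorem 2.1** *For problem $(\mathrm P_{\mathrm r\varphi})$, let (A1)–(A3) hold, let $s\ne q$, and let $\mathcal T$ contain all profiles. Suppose also that:*

(i) *for $\lambda_i\in U$ and $x_i\in E(\lambda_i)$,*
$$H_s\big(K(x_1,\lambda_1),K(x_2,\lambda_2)\big)\le l_1d^{\alpha_1}(x_1,x_2)+l_2d^{\alpha_2}(\lambda_1,\lambda_2),$$
*where $\alpha_1,\alpha_2>0$;*

(ii) *if $s>1$, then $l_1<1$, and there are $L\ge1$, $\nu\in(0,\beta/\kappa]$ and a set $\mathcal B=[-1,1]\mathcal B$ of 1-Lipschitz functions on $D$ such that, for all solution triples $u_i=(x_i,x_i^*,p_i)$,*
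$$\psi_{u_1}+\mathcal B\subseteq\mathcal T,\qquad\psi_{u_2}-\psi_{u_1}\in L\big(d(x_1,x_2)+\omega(p_1,p_2)\big)^\nu\mathcal B+\mathbb R;$$

(iii) *$\alpha_1=\beta-\nu e$ and $h>c_0L^el_1$.*

*Then the following assertions hold.*

(a) *A parameter that has a regular solution has no other solution.*

(b) *If every $p\in\Omega$ has a regular solution $x(p)$, then*

$$d(x(p_1),x(p_2))\le k_1d^{\alpha_2/(\beta-\nu e)}(\lambda_1,\lambda_2)+k_2d^{\delta_4/(\beta-\theta)}(\mu_1,\mu_2)+k_3d^{\gamma\delta_3/(\beta-\theta)}(\eta_1,\eta_2),\tag{7}$$

*where $k_1,k_2,k_3$ depend only on the constants in the assumptions.*

(c) *If (A1) holds with $E$ in place of $E(\lambda)$, then the right side of (7) bounds the distance from a regular solution at $p_1$ to every solution at $p_2$.*

*Proof* Let $u_1$ be a regular solution triple and $u_2$ any solution triple. In Steps 1 and 2 we suppose that $\lambda_1=\lambda_2$, or that $(\mu_1,\eta_1)=(\mu_2,\eta_2)$, or that the hypothesis of (c) holds. Write
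$$d=d(x_1,x_2),\quad\omega=\omega(p_1,p_2),\quad\psi_i=\psi_{u_i},\quad K_i=K(x_i,\lambda_i),\quad\Delta=\Delta(K_1,K_2;\psi_1,\psi_2).$$
The four terms of $\Delta$ are finite by (i).

*Step 1* We prove that, if $d>0$,

$$hd^\beta\le\Delta+d^\theta\omega^{\beta-\theta}.\tag{8}$$

By (A3), choose $z^*\in a(x_2,\eta_1)$ with $d(z^*,x_2^*)\le md^\gamma(\eta_1,\eta_2)$. Then (A2) and (A1) give
$$hd^\beta\le\psi_1(x_2)+\psi(x_2,x_1,z^*,\mu_1)\le\psi_1(x_2)+\psi_2(x_1)+d^\theta\omega^{\beta-\theta}.$$
If $(\mu_1,\eta_1)=(\mu_2,\eta_2)$, then $z^*=x_2^*$ and (A1) is not needed. Since $x_i\in K_i$ and $\sigma_{K_i}(\psi_i)\le0$,
$$\psi_1(x_2)\le\sigma_{K_2}(\psi_1)-\sigma_{K_1}(\psi_1),\qquad\psi_2(x_1)\le\sigma_{K_1}(\psi_2)-\sigma_{K_2}(\psi_2).$$
This proves (8).

*Step 2* By (iii), we can fix $\zeta>0$ such that

$$c_0(l_1+\zeta)L^e(1+\zeta)^{\nu e}+\zeta^{\beta-\theta}<h,\tag{9}$$

and such that $l_1+\zeta\le1$ if $s>1$. We claim that

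$$d\le\max\Big\{\omega/\zeta,\ \big(l_2d^{\alpha_2}(\lambda_1,\lambda_2)/\zeta\big)^{1/\alpha_1}\Big\}.\tag{10}$$

Suppose not. Then $d>0$, $\omega<\zeta d$ and, by (i),
$$H_s(K_1,K_2)<\rho:=(l_1+\zeta)d^{\alpha_1}.$$
If $s=1$, then $\Delta\le2\rho$ by (3), and (8) contradicts (9).

Let $s>1$ and put $\tau=L(1+\zeta)^\nu d^\nu$. We show that $\Delta\le c_0\rho\tau^e$. For $\tau>1$ this follows from (3). For $\tau\le1$ we have $d\le1$. Since $\alpha_1=\beta-\nu e\ge\nu(\kappa-e)$,
$$\rho\le d^{\alpha_1}\le d^{\nu(\kappa-e)}\le\tau^{\kappa-e}.$$
By (ii), $\psi_2$ differs by a constant from $\psi_1+\tau b$ for some $b\in\mathcal B$. As $u_1$ is regular, Proposition 1.2 gives the required bound.

Substituting it in (8) yields
$$hd^\beta\le c_0(l_1+\zeta)L^e(1+\zeta)^{\nu e}d^{\alpha_1+\nu e}+\zeta^{\beta-\theta}d^\beta.$$
Because $\alpha_1+\nu e=\beta$, this contradicts (9). Thus (10) holds.

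*Step 3* The right side of (10) is bounded by an expression of the form in (7), which proves (c). Taking $p_1=p_2$ gives (a). For (b), apply (10) twice through the intermediate parameter $(\lambda_1,\mu_2,\eta_2)$ and add the results. □

**Remark 2.1** The case $s=1$ contains Theorem 2.1 of Anh and Khanh (2008), with its Hölder hypotheses read on the sets where its proof uses them. Take $\xi=d(\cdot,\varphi(C))$ and $D=K(E\times U)$, and let $\mathcal T$ be the set of profiles. Their assumptions (A1), $(\mathrm{A2}_{\mathrm r\varphi})$ and (iii) give (A1)–(A3). Their assumption (ii) makes every profile finite and Hölder, with constant $n_2$ and exponent $\delta_2$.

Denote their Hölder constants and exponents for $K$ by $\bar l_i$ and $\bar\alpha_i$. Applying Proposition 1.1(i) through the set $K(x_2,\lambda_1)$ gives our assumption (i) with
$$l_i=n_2\bar l_i^{\,\delta_2},\qquad\alpha_i=\bar\alpha_i\delta_2.$$
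Our assumption (iii) becomes $\bar\alpha_1\delta_2=\beta$ and $h>2n_2\bar l_1^{\,\delta_2}$, and (7) is their estimate.

We next show that the gain $e$ is optimal for $\beta=2$ and $\nu=1$. For these values, the restriction $\nu\le\beta/\kappa$ means $q\ge2$.

**Theorem 2.2** *Let $2\le q<\infty$ and $1\le s\le q$. Take $X=\mathbb R^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $z=(2,0)$ and $F(x,y)=\langle x-z,y-x\rangle$. There are $\Gamma,R>0$ and compact convex sets $Q(t)\subseteq B(0,3/2)$, $t\in\mathbb R$, with the following properties.*

(a) *The map $Q$ is of class $(s,\Gamma,\Gamma)$ on the linear functions of norm one. Each of these functions has a $(q,R)$-peak on each $Q(t)$.*

(b) *For $K(x,t)=Q(t)$, there are $c>0$ and $t_n\downarrow0$ such that the solution $y(t)$ satisfies*
$$\|y(t_n)-y(0)\|\ge\begin{cases}c\,t_n^{1/(2-e)}&\text{if }s<q,\\ c\,n\,t_n&\text{if }s=q.\end{cases}$$

(c) *Let $l>0$, and let $\alpha=1$ or $0<\alpha<2-e$. For some affine $g:\mathbb R^2\to\mathbb R$, the problem with $K=Q\circ g$ has two solutions $x_1\ne x_2$ with $|g(x_1)-g(x_2)|\le l\|x_1-x_2\|^\alpha$. If $\alpha=1$, then $g$ is $l$-Lipschitz.*

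*Proof* Here $1<\kappa\le2$ and $e=\kappa-\kappa/s$.

*Step 1* We construct the sets. Take smooth functions $\Theta$ and $\chi$, supported in $[-2,2]$ and equal to the identity on $[-1,1]$, with $|\chi|\le2$. Define $\Phi$ by $\Phi''=2|\Theta''|$ and $\Phi(0)=\Phi'(0)=0$. Then $\Phi$ vanishes on $[-1,1]$, and $b_0=\sup(|\Phi'|+2|\Theta'|)$ is finite. Choose positive numbers $r_n$ decreasing so fast that
$$r_1\le\tfrac14,\qquad r_{n+1}\le\tfrac14r_n,\qquad b_0\sum_{k>n}r_k^{\kappa-1}\le\tfrac14r_n.$$
Put
$$\Sigma(t,r)=\sum_{k\ge1}r_k^\kappa\Big(\Phi(r/r_k)+\chi(tr_k^{-\kappa/s})\,\Theta(r/r_k)\Big).$$

We have $\Sigma(t,0)=0$, and $\Sigma_r$ is continuous and bounded. Every term is convex in $r$, with second derivative supported in $r_k\le|r|\le2r_k$. Hence $0\le\Sigma_{rr}\le c|r|^{\kappa-2}$ for $r\ne0$. So $\Sigma_r(t,\cdot)$ is Hölder with exponent $\kappa-1$, uniformly in $t$.

The functions $t\mapsto r_k^\kappa\chi(tr_k^{-\kappa/s})$ have seminorms of orders $1$ and $s$ at most $[\chi]_1$ and $[\chi]_s$. For fixed $r$ only finitely many of the numbers $\Theta(r/r_k)$ are nonzero, and
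$$\sum_k|\Theta(r/r_k)|\le c\sum_{r_k\ge|r|/2}|r|/r_k\le c'.$$
Thus $[\Sigma(\cdot,r)]_1$ and $[\Sigma(\cdot,r)]_s$ are bounded uniformly in $r$.

Let $\zeta\ge0$ be smooth, supported in $(-1,1)$ and equal to 1 on $[-1/2,1/2]$. Define
$$j(t,\vartheta)=1+\varepsilon\zeta(\vartheta)\Sigma(t,\vartheta)\qquad(|\vartheta|\le\pi),$$
and extend $j$ periodically in $\vartheta$. For small $\varepsilon\in(0,1]$ we have $|j-1|+|j_\vartheta|\le1/2$, and $j+j_{\vartheta\vartheta}\ge0$ in the sense of distributions. The last inequality is the classical criterion for $j(t,\vartheta)$ to be the support function of a compact convex set $Q(t)$ in the direction $\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta)$. The support point in this direction is $j\mathbf n+j_\vartheta\mathbf n'$, and $Q(t)\subseteq B(0,3/2)$.

*Step 2* We prove (a). Its first assertion follows from the seminorm bounds in Step 1. Let $\sigma$ be the support function of $Q(t)$, let $\|v\|=1$, and put $x=\nabla\sigma(v)$. Uniformly in $t$, the function $\sigma$ is Lipschitz and its gradient is $(\kappa-1)$-Hölder near the unit circle. Hence
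$$\sigma(v+w)\le\langle v+w,x\rangle+c\|w\|^\kappa\qquad(w\in\mathbb R^2).$$
For $y\in Q(t)$ this gives
$$\langle v,y-x\rangle\le\inf_w\big(c\|w\|^\kappa-\langle w,y-x\rangle\big)=-c'\|y-x\|^q$$
with $c'>0$, which is the required peak.

*Step 3* We prove (b). The solution $y(t)$ is the projection of $z$ onto $Q(t)$. The function
$$\Psi_t(\vartheta)=2\sin\vartheta+\varepsilon\Sigma_r(t,\vartheta)$$
is continuous and strictly increasing on $[-1/2,1/2]$, and it changes sign there. Let $\vartheta(t)$ be its zero. On this interval,
$$z-(j\mathbf n+j_\vartheta\mathbf n')=(2\cos\vartheta-j)\mathbf n-\Psi_t\mathbf n',\qquad2\cos\vartheta-j>0.$$
So $y(t)$ is the support point at the angle $\vartheta(t)$, and $z-y(t)$ is a positive multiple of $\mathbf n(\vartheta(t))$. In particular, $\vartheta(0)=0$ and $z-y(0)=(1,0)$. It follows that
$$\|y(t)-y(0)\|\ge|\sin\vartheta(t)|\ge|\vartheta(t)|/2.$$

Put $m_n=\sum_{k\le n}r_k^{e-1}$ and $t_n=r_n/m_n$. Then $t_n\le r_n^{2-e}\le r_n^{\kappa/s}$. For $|r|\le r_n$ and $k\le n$, the $k$th term of $\Sigma_r(t_n,r)$ therefore equals $t_nr_k^{e-1}$. Consequently
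$$\Sigma_r(t_n,r)\ge t_nm_n-r_n/4=3r_n/4.$$
Thus $\Psi_{t_n}(-\varepsilon r_n/4)>0$, so $\vartheta(t_n)<-\varepsilon r_n/4$ and
$$\|y(t_n)-y(0)\|\ge\varepsilon r_n/8.$$
Finally, $r_n\ge t_n^{1/(2-e)}$. If $s=q$, then $e=1$ and $r_n=nt_n$.

*Step 4* We prove (c). By (b), $t_n/\|y(t_n)-y(0)\|^\alpha\to0$. For large $n$, take $x_1=y(0)$ and $x_2=y(t_n)$. Let $g$ be the affine function with $g(x_1)=0$, $g(x_2)=t_n$ and gradient parallel to $x_2-x_1$. Both points solve the problem with $K=Q\circ g$, and $g$ has the stated bounds. □

**Remark 2.2** In these examples take $\xi(y)=-y$. Let $\mathcal B$ consist of the linear functions of norm at most 1, and let $\mathcal T$ consist of the affine functions with gradient of norm at most 5. Then (A1)–(A3) and the inclusions in (ii) hold with $\beta=2$ and $h=L=\nu=1$. Since $\|z-x\|\ge1/2$ on every $Q(t)$, all solutions are regular, with $2R$ in place of $R$. Together with Proposition 1.1(ii), Theorem 2.2 gives three conclusions.

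- For $s<q$, the exponent of $\lambda$ in (7) cannot be raised, even when $l_1=0$.
- No $\alpha_1<\beta-\nu e$ ensures uniqueness, however small $l_1>0$ is. To see this, take $A=\{x_1,x_2\}$, or $A=\mathbb R^2$ if $\alpha_1=1$.
- For $s=q$, both uniqueness and (7) can fail.

The sets $Q(t)$ are uniformly bounded, so letting $q\to\infty$ gives the first two conclusions for $q=\infty$ as well. We do not claim that $c_0$ is optimal.

## 3 Applications

In this section $X$ is a real Hilbert space and $A=D=X$. The operator $T:X\times N\to X$ satisfies
$$\langle T(x,\eta)-T(y,\eta),x-y\rangle\ge h\|x-y\|^2,$$
$$\|T(x_1,\eta_1)-T(x_2,\eta_2)\|\le L\big(\|x_1-x_2\|+d^\delta(\eta_1,\eta_2)\big).$$
After multiplying $T$ by a positive constant, we may assume $L\ge1$. For $(\lambda,\eta)\in U\times W$ consider the problem

(QVI) find $x\in K(x,\lambda)$ such that $\langle T(x,\eta),y-x\rangle\ge0$ for all $y\in K(x,\lambda)$.

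The map $Q:X_1\to2^X$ has nonempty closed convex values, and $g:X\times\Lambda\to X_1$ satisfies
$$\|g(x_1,\lambda_1)-g(x_2,\lambda_2)\|\le\|x_1-x_2\|+l_2d^\alpha(\lambda_1,\lambda_2).$$
The exponents $\alpha$ and $\delta$ are positive. We write $\mathcal L$ for the set of linear functions of norm one on $X$.

### 3.1 Quasivariational inequalities

**Corollary 3.1** *Let $K=Q\circ g$, and let $x_1$ solve (QVI) at $(\lambda_1,\eta_1)$. Assume one of the following.*

(a) *$Q$ is of class $(s,l,\Gamma)$ on $\mathcal L$, $\|T\|\le n$ at all solutions, and for some $q\in[2,s)$,*
$$\langle T(x_1,\eta_1),y-x_1\rangle\ge(\|y-x_1\|/R)^q\qquad(y\in K(x_1,\lambda_1)).$$

(b) *$s>2$, $\varrho>0$, and $Q$ is of class $(s,l,\Gamma)$ on the functions $-\|\cdot-z\|^2$. Here $z$ ranges over the balls $B(x-2T(x,\eta)/h,\varrho)$, with $x$ a solution at some $(\lambda,\eta)\in U\times W$.*

*Then there is $l_0>0$, depending only on $h,L,s,\Gamma$ and on $n,q,R$ or $\varrho$, such that the following holds for $l\le l_0$. The point $x_1$ is the only solution at $(\lambda_1,\eta_1)$, and every solution $x_2$ at any $(\lambda_2,\eta_2)\in U\times W$ satisfies*

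$$\|x_1-x_2\|\le k_1d^\alpha(\lambda_1,\lambda_2)+k_2d^\delta(\eta_1,\eta_2).\tag{11}$$

*Proof* Take $Y=\mathbb R$, $C=\mathbb R_+$, $\xi(y)=-y$, $Z=N$ and $a(x,\eta)=\{\eta\}$.

(a) Put $F(x,y,\eta)=\langle T(x,\eta),y-x\rangle$. Then (A1)–(A3) hold on all of $X$, with $\beta=2$, $\theta=1$ and $\omega=Ld^\delta(\eta_1,\eta_2)$. Let $\mathcal B$ consist of the linear functions of norm at most 1, and let $\mathcal T$ consist of the affine functions with gradient of norm at most $n+1$. The inclusions in (ii) hold with $\nu=1$, and $\kappa\le2$.

Use the order $s'=(s+q)/2$, for which $e=1$. Proposition 1.1(ii) gives assumption (i) with $\alpha_1=1$, $\alpha_2=\alpha$ and $l_1\to0$ as $l\to0$. Since $x_1$ is regular, parts (a) and (c) of Theorem 2.1 apply for small $l$.

(b) Add $\frac h4\|y-x\|^2$ to $F$. The solutions do not change, because the constraint sets are convex. Assumption (A2) holds with $h/2$ in place of $h$, and every solution is regular with $q=2$ and $R=2/\sqrt h$. Up to a constant, the profile is $-\frac h4\|\cdot-z_u\|^2$, where $z_u=x-2T(x,\eta)/h$.

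Let $\mathcal B$ consist of the linear functions of norm at most $\varrho'=\min\{1,h\varrho/2\}$, and put $\mathcal T=\bigcup_u(\psi_u+\mathcal B)$. Up to constants, the members of $\mathcal T$ are $h/4$ times functions listed in (b). Two profiles differ by an affine function with gradient $\frac h2(z_{u_2}-z_{u_1})$. So the inclusions in (ii) hold with $\nu=1$ and with $(L+h/2)/\varrho'$ in place of $L$. The proof ends as in (a). □

**Remark 3.1** In case (a), the only quantity that must be small is the Lipschitz constant $l$ of $Q$ in the Hausdorff distance. The bound $\Gamma$ is arbitrary, growth is required on one value of $K$ only, and nothing is assumed about projections. By Theorem 2.2(c), the condition $s>q$ cannot be weakened. Case (b) needs no growth assumption. Taking for $T$ the gradient of a strongly convex function with Lipschitz gradient gives the corresponding results for quasioptimization problems.

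### 3.2 Variational inequalities

When $K$ does not depend on $x$, neither smallness nor growth is needed to improve the exponent.

**Corollary 3.2** *Let $\Lambda=X_1$ and $K(x,\lambda)=Q(\lambda)$, where $Q$ is of class $(s,l,\Gamma)$ on $\mathcal L$ and $s\ge1$. If $U$ and $W$ are bounded, then the unique solution satisfies*
$$\|x(\lambda_1,\eta_1)-x(\lambda_2,\eta_2)\|\le k_1\|\lambda_1-\lambda_2\|^{s/(s+1)}+k_2d^\delta(\eta_1,\eta_2).$$
*The exponent $s/(s+1)$ cannot be raised.*

*Proof* A strongly monotone Lipschitz variational inequality on a nonempty closed convex set has exactly one solution. The sets $Q(\lambda)$, $\lambda\in U$, are uniformly bounded, so $T$ is bounded at the solutions. Use the setting of the proof of Corollary 3.1(a), now with order $s$ and $q=\infty$. All solutions are regular for a suitable $R$, and $e=1-1/s$. Theorem 2.1 applies with $l_1=0$, $\alpha_1=1+1/s$ and $\alpha_2=1$. Optimality follows from Theorem 2.2(b) on letting $q\to\infty$. □

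For $s=1$ this is the exponent $1/2$ of Yen (1995). Every additional amount of smoothness improves it, even though the bounded convex values may have corners and flat faces.

### 3.3 Uniformly convex constraints

Suppose now that every function in $\mathcal L$ has a $(q,R)$-peak on every value of $Q$. For example, intersections of closed balls of a fixed radius have this property with $q=2$. The existence of solutions can then be proved as well. Let
$$K(x,\lambda)=K_0+\Phi(x,\lambda)+Q(g(x,\lambda)),$$
where $K_0$ is any nonempty closed convex set and $\Phi:X\times\Lambda\to X$ satisfies
$$\|\Phi(x_1,\lambda_1)-\Phi(x_2,\lambda_2)\|\le L_\Phi\|x_1-x_2\|+l_2d^\alpha(\lambda_1,\lambda_2).$$

**Corollary 3.3** *In this setting, let $Q$ be of class $(s,l,\Gamma)$ on $\mathcal L$, with $s>q\ge2$, and let $L_\Phi<h/L$. If $l$ is small enough in terms of $s,q,R,\Gamma$ and $h/L-L_\Phi$, then (QVI) has exactly one solution for each parameter, and the solutions satisfy (11).*

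*Proof* Identify vectors with linear functions, and let $\mathcal T=B(0,2)$. Let $l'$ and $c_0$ be the constants of Propositions 1.1(ii) and 1.2 for the order $s'=(s+q)/2$. Put $\varepsilon=c_0l'$, so that $\varepsilon\to0$ as $l\to0$. We claim that

$$|\Delta(Q(w_1),Q(w_2);v_1,v_2)|\le\varepsilon\|w_1-w_2\|\,\|v_1-v_2\|\qquad(w_i\in X_1,\ v_i\in X).\tag{12}$$

By symmetry and homogeneity, we may assume that $\|v_2\|\le\|v_1\|=1$ and $\tau=\|v_1-v_2\|>0$. If $\tau>1$, use (3). Otherwise, divide $[w_1,w_2]$ into equal pieces of length $\ell$, with $l'\ell<\tau^{\kappa-1}$. Apply Proposition 1.2 to each piece with $f=v_1$ and $b=(v_2-v_1)/\tau$, and let $\rho\downarrow l'\ell$. The mixed differences add up along the segment, which proves (12).

Let $y(x,\lambda,\eta)$ solve the variational inequality for $T(\cdot,\eta)$ on the fixed convex set $K(x,\lambda)$. This set is closed because the values of $Q$ are weakly compact. For $i=1,2$ put $y_i=y(x_i,\lambda_i,\eta)$, $v_i=-T(y_i,\eta)$ and $K_i=K(x_i,\lambda_i)$. Since $\sigma_{K_i}(v_i)=\langle v_i,y_i\rangle$,
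$$h\|y_1-y_2\|^2\le\langle v_1-v_2,y_2-y_1\rangle\le\Delta(K_1,K_2;v_1,v_2).$$
Support functions add under sums of sets, and the finite terms $\sigma_{K_0}(v_i)$ cancel in $\Delta$. Using (12) and $\|v_1-v_2\|\le L\|y_1-y_2\|$, we obtain
$$\|y_1-y_2\|\le\frac Lh\Big((L_\Phi+\varepsilon)\|x_1-x_2\|+(1+\varepsilon)l_2d^\alpha(\lambda_1,\lambda_2)\Big).$$
Strong monotonicity also gives $\|y(x,\lambda,\eta_1)-y(x,\lambda,\eta_2)\|\le(L/h)d^\delta(\eta_1,\eta_2)$. Once $L_\Phi+\varepsilon<h/L$, the maps $y(\cdot,\lambda,\eta)$ are contractions with a common constant. Their fixed points are the solutions of (QVI), and the last two estimates give (11). □

**Remark 3.2** For $Q\equiv\{0\}$ we recover the moving-set condition $L_\Phi<h/L$ of Nesterov and Scrimali (2011), whose contraction argument we have followed. Wachsmuth (2020) showed that this constant is optimal for general operators and improved it for gradients; Corollary 3.3 does not include that improvement. Inequality (12) is a Lipschitz condition of Pliś type, and its link with Lipschitz projections is known (Balashov 2019). The contribution here is to derive it from smoothness in the parameter and growth of the values. Theorem 2.2 shows that this is possible, for $q\ge2$, exactly when $s>q$.
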